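# Interaction Terms and the Limits of Oracle Instrument Selection in Sieve IV Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear IV model with one endogenous regressor. The instruments are monomials in observables whose density on the unit cube is bounded above and below. Finitely many are known to be valid and identify the coefficient, and the rest are in doubt. We ask how close one can come to GMM with all valid monomials, when guarantees are required only at each fixed distribution and violations may be arbitrarily small. For hierarchical polynomial sieves there are exactly two cases. If the number of terms of degree at most $d$ is $O(d)$, then for every $c>1$ some selection rule attains an asymptotic variance within a factor $c$ of the oracle. Otherwise, no estimator that has a root-$n$ limit law at every distribution comes within any finite factor. At some distributions where the oracle gain is arbitrarily large, such an estimator does essentially no better than ignoring the doubtful instruments. We give matching results for confidence intervals and a corresponding lower bound for selection rules.

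**Key Words:** Invalid instruments, Sieve instruments, Interaction terms, Oracle efficiency, Pointwise asymptotics, Müntz theorem.

**JEL Classification:** C1, C2, C5

## 1 Introduction

Lee and Xu (2018, LX henceforth) approximate the first stage of an IV regression by a sieve, such as the powers and interactions of a few observable instruments. A small "sure" set of these terms is known to be valid, and any other term may be invalid. They propose Double Boosting to find the valid and relevant terms, and describe it as asymptotically oracle. Hao and Lee (2024) develop the method further. The purpose of the selection is to reduce the variance of GMM, so it is natural to ask how much of the oracle's reduction any method can deliver.

With finitely many candidates, all of it can be delivered at each fixed distribution (Andrews 1999, Liao 2013). Cheng and Liao (2015) and Caner, Han, and Lee (2018) let the number of candidates grow, under conditions that keep the violations from being too small. Such conditions are awkward for a sieve, because the covariances between the error and the high order terms tend to zero.

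The familiar objection to oracle results is that they are not uniform. Leeb and Pötscher (2008) show that sparse estimators have unbounded maximal scaled risk. Armstrong and Kolesár (2021), the closest earlier lower bound, show that an interval with coverage under all local violations cannot be much shorter than the interval based on the sure set.

However, these bounds apply only if one asks for good behavior along sequences of distributions that change with the sample size. They already hold with a single doubtful instrument, where the pointwise oracle property is attainable. They therefore leave open what a sieve permits at a fixed distribution.

In this paper, we show that the answer depends on the interaction terms. We work with one regressor, a sure set that identifies its coefficient, and observables with a density bounded above and below on $[0,1]^p$.

Suppose first that the sieve contains all interactions of two observables. We construct a smooth one-parameter family of distributions with an arbitrarily large oracle gain at a dense set of parameter values. Any estimator with a root-$n$ limit law throughout the family gains essentially nothing at some of those values. The same is true of any rule that selects only valid instruments with probability approaching one (w.p.a.1). A pointwise valid 95% interval is, at some of those values, at most about 15% shorter than the sure-set interval.

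Suppose instead that the sieve contains all powers of each observable but only finitely many interactions. Then the oracle variance can be approached within any factor $c>1$, with no lower bound on the violations. Both results hold for wider classes of sieves, and together they classify all hierarchical polynomial sieves.

Several tools are borrowed. That superefficiency is confined to small sets goes back to Le Cam (1953), and Putter and van Zwet (1996) use Baire's theorem to obtain local uniformity from pointwise convergence. The constant for intervals is due to Pratt (1961). Selection by enumerating closed sets follows Cover (1973) and Dembo and Peres (1994). Our contributions are the construction that turns interaction terms into a least favorable family, the stability of the oracle along Müntz systems, and the resulting classification.

The plan is as follows. Section 2 gives the model and defines thick and thin sieves. Section 3 states the lower bound for thick sieves, and Section 4 the upper bound for thin sieves. Section 5 gives the classification, and Section 6 concludes. The proofs are in Section 7 (Appendix).

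## 2 Model

We observe $n$ independent copies of $(y,x,w)$, where $y$ and $x$ are scalars, $w\in[0,1]^p$, and

$$y=\beta x+u. \tag{1}$$

For $a\in\mathbb N_0^p$, write $w^a=w_1^{a_1}\cdots w_p^{a_p}$ and $|a|=\sum_i a_i$. We identify a monomial with its exponent. A *sieve* is a set $\Lambda\subset\mathbb N_0^p$. The *sure set* is a finite set $\mathcal S\subset\Lambda$ that contains the constant. The *doubt set* is $\Lambda\setminus\mathcal S$.

**Assumption 1:** *The density $\pi$ of $w$ is bounded and bounded away from zero. Also, $E(x^2+y^2\mid w)$ is bounded, $E(u^2\mid w)$ is bounded away from zero, and $E(x^4+y^4)<\infty$.*

**Assumption 2:** *$E(w^au)=0$ for all $a\in\mathcal S$, and $E(w^ax)\neq0$ for some $a\in\mathcal S$.*

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 2. The bounds may depend on the distribution and are unknown. Each $P\in\mathcal P$ determines $\beta$ and the set of valid instruments,

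$$\mathcal V(P)=\{a\in\Lambda: E(w^au)=0\}.$$

For $A\subset\Lambda$, define

$$I_A(P)=\sup_{0\ne h\in\operatorname{span}A}\frac{[E(hx)]^2}{E(h^2u^2)},\qquad I^*(P)=I_{\mathcal V(P)}(P). \tag{2}$$

For a finite valid set $A\supset\mathcal S$, efficient GMM has asymptotic variance $1/I_A$. The oracle variance $1/I^*$ is the infimum of these variances.

**Definition 1 ($c$-oracle):** An estimator $\hat\beta_n$ is *$c$-oracle* if, for every fixed $P\in\mathcal P$, $\sqrt n(\hat\beta_n-\beta)$ converges in distribution to a law with second moment at most $c/I^*(P)$.

The estimator may use the data in any way. In particular, it may examine any number $\ell_n$ of sieve terms.

**Definition 2 (Thick sieve):** $\Lambda$ is *thick* if, after relabeling the observables, there are an open interval $\Theta\subset(0,\infty)$ and a dense set $Q\subset\Theta$ of rational slopes such that

$$\sum_{s\ge1:\ (s\theta,\,s,\,0,\dots,0)\in\Lambda}\frac1s=\infty\qquad\text{for every }\theta\in Q.$$

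**Definition 3 (Thin sieve):** A *progression* is a set $\{b+ja:j\in\mathbb N_0\}$ with $a,b\in\mathbb N_0^p$ and $a\ne0$. $\Lambda$ is *thin* if, after finitely many progressions are removed, the distinct positive degrees $d$ of the remaining terms satisfy $\sum 1/d<\infty$.

The full polynomial sieve in $p\ge2$ observables is thick. The additive power sieve is thin, and it stays thin if finitely many interactions are added.

## 3 Thick Sieves

### 3.1 An Example

Let $w$ be uniform on $[0,1]^2$, and let

$$E(y\mid w)=(2w_1-1)(1-w_2),\qquad E(x\mid w)=(1-w_1)(2w_2-1).$$

Direct integration gives

$$E\big[w_1^{a_1}w_2^{a_2}(y-\beta x)\big]=\frac{a_1-\beta a_2}{(a_1+1)(a_1+2)(a_2+1)(a_2+2)}. \tag{3}$$

Thus the IV estimand of a monomial is the ratio of its exponents. Every positive rational $\beta$ is supported by its own infinite ray of exactly valid monomials. The distribution of $(y,x,w_1,w_2)$ cannot tell which ray is right. An oracle that is told the ray can use, by approximation, every function of the index $w_1^\beta w_2$.

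The next theorem produces this phenomenon for any sure set, any admissible density, and any bounded first stage for which the sure set is relevant.

### 3.2 Lower Bound

Let $\Lambda$ be thick and fix $\theta_0\in\Theta$. Fix a density $\pi$ as in Assumption 1 and a bounded function $f$. In $L^2(\pi)$, let $f_{\mathcal S}$ be the projection of $f$ on $\operatorname{span}\mathcal S$, and suppose that $J_{\mathcal S}=E f_{\mathcal S}^2>0$. Let $J^*$ be the squared norm of the projection of $f$ on the closed span of $\mathcal S$ and the continuous functions of $w_1^{\theta_0}w_2$.

For $0<\alpha<1/2$, let $q_\alpha=\Phi^{-1}(1-\alpha)$ and

$$k_\alpha=2\{q_\alpha\Phi(q_\alpha)+\phi(q_\alpha)\},$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. The *asymptotic length* of intervals $C_n$ is $\lim_{H\to\infty}\liminf_n E\min(\sqrt n|C_n|,H)$.

**Theorem 1:** *In this setting, fix $\rho\in(-1,1)$, $\alpha\in(0,1/2)$ and $\varepsilon>0$. There are $t_0\in(0,\varepsilon)$, a family $\{P_t:|t|\le t_0\}\subset\mathcal P$, and a dense set $\mathcal T\subset[-t_0,t_0]$ with the following properties. Under $P_t$, $\beta=t$, $w$ has density $\pi$, $E(x\mid w)=f+t\rho f_{\mathcal S}$, and the reduced form errors are standard normal with correlation $\rho$. Moreover,*

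$$|I_{\mathcal S}(P_t)-J_{\mathcal S}|\le\varepsilon\ \text{ for all }t,\qquad I^*(P_t)\ge J^*-\varepsilon\ \text{ for all }t\in\mathcal T. \tag{4}$$

*(a) Let $\hat A_n\supset\mathcal S$ be a data dependent finite subset of $\Lambda$ with $P_t(\hat A_n\subset\mathcal V(P_t))\to1$ for every $t$. Then, for some $t\in\mathcal T$,*

$$\liminf_n P_t\big(I_{\hat A_n}(P_t)\le J_{\mathcal S}+\varepsilon\big)\ge1-\varepsilon.$$

*(b) Let $\sqrt n(\hat\beta_n-t)$ converge in distribution under every $P_t$. Then, for some $t\in\mathcal T$, the limit has second moment at least $1/(J_{\mathcal S}+\varepsilon)$.*

*(c) Let $C_n$ be closed intervals with $\liminf_nP_t(t\in C_n)\ge1-\alpha$ for every $t$. Then, for some $t\in\mathcal T$, their asymptotic length is at least $k_\alpha/\sqrt{J_{\mathcal S}+\varepsilon}$.*

*The ratio $J^*/J_{\mathcal S}$ can be made arbitrarily large by the choice of $f$. Hence no $c$-oracle estimator exists for any $c<\infty$.*

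**Proof:** Appendix A.

**Remark 1:** Parts (a) and (b) are sharp, because GMM with $\mathcal S$ alone attains them up to $\varepsilon$. In (c), $k_{0.05}/(2\times1.96)\approx0.85$. Remark 5 shows that this constant is sharp as well.

**Remark 2:** The failure occurs inside the framework of LX. Take the full polynomial sieve. The first stage used in the last step of the proof is a polynomial plus $\kappa\exp(w_1+\dots+w_p)$. Its coefficients are absolutely summable, the instruments are bounded, and the errors are normal. With all monomials of degree at most $\log n$ as candidates, the approximation error is smaller than any power of $1/n$. So Assumptions 1–5 of LX hold for large $n$. For small $\kappa>0$, every doubtful monomial has a fixed nonzero coefficient. The valid and relevant set that LX aim to select is then exactly $\mathcal V(P_t)\setminus\mathcal S$.

**Remark 3:** The hypotheses of (a)–(c) must hold at every $t$. A procedure can evade a conclusion by violating its hypothesis at some fixed values of $t$. We do not claim that those values have positive Lebesgue measure.

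## 4 Thin Sieves

### 4.1 Selection Algorithm

List the moments $E(w^ay^rx^s)$, for $a\in\mathbb N_0^p$ and nonnegative integers with $r+s\le2$, as a sequence $\mu(P)=(\mu_1,\mu_2,\dots)$. Define

$$d(\mu,\mu')=\sum_k2^{-k}\min(1,|\mu_k-\mu_k'|). \tag{5}$$

We give $\mathcal P$ the topology induced by $d$. The algorithm takes as input closed sets $F_1,F_2,\dots\subset\mathcal P$ and finite instrument sets $A_1,A_2,\dots$, each containing $\mathcal S$.

---

**Algorithm 1**

1. Compute the sample moments $\hat\mu_n$.
2. Find the smallest $k\le n$ such that $\inf_{P\in F_k}d(\hat\mu_n,\mu(P))\le n^{-1/4}$, and set $\hat A_n=A_k$. If there is no such $k$, set $\hat A_n=\mathcal S$.
3. Compute the two-step GMM estimator $\hat\beta_n$ with the instruments in $\hat A_n$.

---

The difficulty is to cover $\mathcal P$ by countably many closed sets, on each of which one finite instrument set is valid and nearly as informative as the oracle. Theorem 1 implies that thick sieves have no such cover.

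### 4.2 Near-Oracle Efficiency

**Theorem 2:** *Let $\Lambda$ be thin and $c>1$. The inputs of Algorithm 1 can be chosen, depending only on $\Lambda$, $\mathcal S$ and $c$, so that the following holds. For every $P\in\mathcal P$ there is a nonrandom finite set $A(P)$, with $\mathcal S\subset A(P)\subset\mathcal V(P)$, such that*

$$\Pr(\hat A_n=A(P))\to1,\qquad I_{A(P)}(P)\ge I^*(P)/c.$$

*Consequently $\sqrt n(\hat\beta_n-\beta)\xrightarrow{d}N(0,1/I_{A(P)}(P))$, and $\hat\beta_n$ is $c$-oracle.*

**Proof:** Appendix B.

The idea is as follows. Along a progression, the violations $E(w^{b+ja}u)$ are the moments of a signed measure on $[0,1]$. A small change in $P$ can make many more of these moments vanish, and so raise the oracle information by a fixed amount. We show that this cannot happen unless the upper edge of the support of the measure also jumps. The edge is a single semicontinuous function of $P$, and a thin sieve has only finitely many edges to track.

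**Remark 4:** Theorem 2 also holds if the monomials are replaced by the orthonormal tensor Legendre polynomials $\{z_j\}$, with $\mathcal S$ a finite subset of them. The proof uses the form of the sieve only to establish Lemma 5. In the notation of Appendix B, $\|\Pi_P\psi\|^2=\sum_{j\text{ valid}}\langle\psi,z_j\rangle^2$ is then upper semicontinuous in $P$, which gives that lemma directly. The oracle is a different one, because validity depends on the basis.

**Remark 5:** The constant $k_\alpha$ in Theorem 1(c) cannot be increased, even if coverage is required on all of $\mathcal P$. For any sieve, run Algorithm 1 on a fraction $\tau$ of the sample. Use all finite $A\supset\mathcal S$ and the closed sets $\{P:A\subset\mathcal V(P),\ I_A\ge MI_{\mathcal S}\}$, and call the result $\tilde\beta$. From the remaining observations, form the sure-set interval $\hat\beta_{\mathcal S}\pm q_\alpha\,\mathrm{se}$. Following Pratt (1961), let $C_n$ be the convex hull of this interval and $\tilde\beta$.

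Given $\tilde\beta$, the interval $C_n$ can miss $\beta$ on only one side, so its asymptotic coverage is at least $1-\alpha$. If $I^*>MI_{\mathcal S}$, Step 3 of the proof of Theorem 2 shows that $\tilde\beta$ is asymptotically normal with variance at most $1/(\tau MI_{\mathcal S})$. Since $E[2q_\alpha+(|Z|-q_\alpha)_+]=k_\alpha$ for standard normal $Z$, the asymptotic length is at most

$$\{k_\alpha(1-\tau)^{-1/2}+(\tau M)^{-1/2}\}/\sqrt{I_{\mathcal S}}.$$

Now take $\tau$ small and $M$ large.

## 5 Classification of Polynomial Sieves

A sieve is *hierarchical* if it contains every monomial that divides one of its terms. This is the usual rule for including interactions. Let $\ell(d)$ be the number of terms of degree at most $d$.

**Theorem 3:** *Consider the model $\mathcal P$ of Assumptions 1 and 2.*

*(a) Let $\Lambda$ be hierarchical. If $\ell(d)=O(d)$, a $c$-oracle estimator exists for every $c>1$. Otherwise $\Lambda$ contains all interactions of some pair of observables, and no $c$-oracle estimator exists for any $c<\infty$.*

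*(b) Let $p\ge2$, and let $d_1\le d_2\le\cdots$ be positive integers. Consider the sieves, not necessarily hierarchical, whose doubtful terms can be listed so that the $k$th has degree at least $d_k$. If $\sum_k1/d_k<\infty$, each of them has a $c$-oracle estimator for every $c>1$. If $\sum_k1/d_k=\infty$, one of them has no $c$-oracle estimator for any $c<\infty$.*

**Proof:** Appendix C.

## 6 Conclusions

In the model of Section 2, the variance reduction that motivates sieve instrument selection can be nearly attained with additive powers and finitely many interactions. With unrestricted interactions, no fixed fraction of the oracle's information can be guaranteed, even pointwise. No change to the selection criterion, learning rate or stopping rule of Double Boosting can remove this limit.

Theorem 2 is an existence result. We do not provide a practical construction of its inputs, and we do not treat $c=1$. We also leave open unbounded observables, and non-hierarchical sieves that are neither thin nor thick.

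## 7 Appendix

### A. Proof of Theorem 1

We use two classical results.

*Müntz's theorem* (Rudin 1987, Theorem 15.26). If $s_1<s_2<\cdots$ are positive integers with $\sum1/s_k=\infty$, the span of $1,\tau^{s_1},\tau^{s_2},\dots$ is dense in $C[0,1]$.

*The convolution theorem* (van der Vaart 1998, Theorem 8.8). Let a scalar family be differentiable in quadratic mean at $t$, with Fisher information $\mathcal I>0$. Suppose that, for every real $h$, $\sqrt n(\hat\beta_n-t-h/\sqrt n)$ has the same limit law under $P_{t+h/\sqrt n}$. Then that law is the convolution of $N(0,1/\mathcal I)$ with a probability measure.

Let $\mathcal G$ be the set of smooth functions $G$ with compact support in $(0,1)^p$ such that $\int w^aG\,dw=0$ for all nonzero $a\in\mathcal S$. For $G\in\mathcal G$, define the bounded functions

$$D_iG=-\frac1{\pi}\frac{\partial(w_iG)}{\partial w_i},\qquad i=1,\dots,p.$$

Integration by parts gives

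$$E(w^aD_iG)=a_i\int w^aG\,dw. \tag{6}$$

In particular, $D_iG$ is orthogonal to $\operatorname{span}\mathcal S$ in $L^2(\pi)$.

**Lemma 1:** *The functions $\sum_{i=1}^pD_iG_i$, with $G_i\in\mathcal G$, are dense in the orthogonal complement of $\operatorname{span}\mathcal S$ in $L^2(\pi)$.*

**Proof:** Let $h\in L^2(\pi)$ be orthogonal to all these functions. We show that $h\in\operatorname{span}\mathcal S$. The distribution $w_i\partial_ih$ on $(0,1)^p$ vanishes on $\mathcal G$, which is the common kernel of finitely many linear functionals. It is therefore a linear combination of them:

$$w_i\partial_ih=\sum_{a\in\mathcal S\setminus\{0\}}c_{i,a}w^a.$$

The operators $w_i\partial_i$ commute, so $a_kc_{i,a}=a_ic_{k,a}$ for all $i$ and $k$. Since $a\ne0$, it follows that $c_{i,a}=a_ic_a$ for some number $c_a$. Then $h-\sum_ac_aw^a$ has zero gradient on the open cube, so it is constant. The constant belongs to $\mathcal S$. □

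**Lemma 2:** *For each $n$, let $t\mapsto L_n(t)$ be a weakly continuous map from an open interval to the probability laws on $\mathbb R$. Suppose that $L_n(t)\to L_\infty(t)$ for every $t$. Then there is a point $t^\circ$ such that $L_n(t_n)\to L_\infty(t^\circ)$ and $L_\infty(t_n)\to L_\infty(t^\circ)$ whenever $t_n\to t^\circ$.*

**Proof:** Let $\operatorname{dist}$ be the Prokhorov metric. For each $k$, the closed sets

$$B_{k,N}=\{t:\operatorname{dist}(L_n(t),L_{n'}(t))\le1/k\text{ for all }n,n'\ge N\},\qquad N\ge1,$$

cover the interval. By Baire's theorem, $O_k=\bigcup_N\operatorname{int}B_{k,N}$ is open and dense, and there is a point $t^\circ\in\bigcap_kO_k$. Given $k$, choose $N$ with $t^\circ\in\operatorname{int}B_{k,N}$. For $t$ near $t^\circ$ and $N\le n\le\infty$,

$$\operatorname{dist}(L_n(t),L_\infty(t^\circ))\le2/k+\operatorname{dist}(L_N(t),L_N(t^\circ)).$$

The last term tends to zero as $t\to t^\circ$, and $k$ is arbitrary. □

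**Proof of Theorem 1:**

*Step 1. The family.* By Lemma 1, choose $g=\sum_iD_iG_i$ so that $\Delta=f+g-f_{\mathcal S}$ satisfies

$$E\Delta^2<(1-\rho^2)\varepsilon/4.$$

Note that $\Delta$ is orthogonal to $\operatorname{span}\mathcal S$. Put $G_0=\theta_0G_1+G_2$. For a constant $K>0$ to be chosen, put $\theta_t=\theta_0+Kt$ and

$$m_t=(D_1-\theta_tD_2)\big(tG_1-K^{-1}G_0\big)+t\sum_{i\ge3}D_iG_i. \tag{7}$$

Expanding in $t$ gives

$$m_t=m_0+tg-Kt^2D_2G_1,\qquad m_0=-K^{-1}(D_1-\theta_0D_2)G_0. \tag{8}$$

Let $(e,v)$ be bivariate normal and independent of $w$, with zero means, unit variances and correlation $\rho$. Let $\Sigma$ be its covariance matrix. With $f_t=f+t\rho f_{\mathcal S}$, define $P_t$ by

$$x=f_t(w)+v,\qquad y=tf_t(w)+m_t(w)+e.$$

Then $u=y-tx$ satisfies

$$E(u\mid w)=m_t,\qquad E(u^2\mid w)=\sigma_t^2:=m_t^2+1-2t\rho+t^2\ge1-\rho^2.$$

By (6), $m_t$ is orthogonal to $\operatorname{span}\mathcal S$. The projection of $f_t$ on that space is $(1+t\rho)f_{\mathcal S}$. Hence $P_t\in\mathcal P$, with $\beta=t$, for $|t|\le1$.

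This is a normal regression whose mean is a polynomial in $t$ with bounded coefficients. It is continuous in total variation and differentiable in quadratic mean, and its Fisher information $\mathcal I(t)$ is continuous. At $t=0$ the derivative of the conditional mean of $(y,x)$ is $(f_{\mathcal S}+\Delta,\rho f_{\mathcal S})$. Since $\Sigma^{-1}(1,\rho)'=(1,0)'$,

$$\mathcal I(0)=J_{\mathcal S}+\frac{E\Delta^2}{1-\rho^2}<J_{\mathcal S}+\frac\varepsilon4, \tag{9}$$

whatever the value of $K$.

*Step 2. The oracle.* Choose $h_{\mathcal S}\in\operatorname{span}\mathcal S$ and $\chi\in C[0,1]$ so that $h_t=h_{\mathcal S}+\chi(w_1^{\theta_t}w_2)$ satisfies

$$2E(h_0f)-Eh_0^2>J^*-\varepsilon/2.$$

The function $h_0$ does not depend on $K$. By (8), $\sigma_0^2\to1$ uniformly as $K\to\infty$. Fix $K$ so large that

$$|I_{\mathcal S}(P_t)-J_{\mathcal S}|<\varepsilon,\qquad 2E(h_tf_t)-E(h_t^2\sigma_t^2)>J^*-\varepsilon \tag{10}$$

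hold at $t=0$. By continuity and (9), there is $0<t_0<\min(1,\varepsilon)$ such that, for $|t|\le t_0$, we have $\theta_t\in\Theta$, (10) holds, and

$$0<\mathcal I(t)\le J_{\mathcal S}+\frac\varepsilon2,\qquad \frac{(1+t\rho)^2J_{\mathcal S}+E\Delta^2}{1-2t\rho+t^2}\le J_{\mathcal S}+\varepsilon. \tag{11}$$

Let $\mathcal T=\{t\in[-t_0,t_0]:\theta_t\in Q\}$, which is dense. Fix $t\in\mathcal T$. By (6) and (7), $E(w^am_t)=0$ for every exponent $a=(s\theta_t,s,0,\dots,0)$. By thickness and Müntz's theorem, $h_t$ is a uniform limit of elements of $\operatorname{span}\mathcal V(P_t)$. Also,

$$\frac{[E(hx)]^2}{E(h^2u^2)}\ge2E(hx)-E(h^2u^2).$$

Together with (10), this proves (4).

*Step 3. Part (a).* For each $a$, $E(w^am_t)$ is a polynomial in $t$. Let $\mathcal V_0$ be the set of $a\in\Lambda$ for which it vanishes identically. Then $\mathcal V(P_t)=\mathcal V_0$ for all $t$ outside a countable set $Z$.

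If $h\in\operatorname{span}\mathcal V_0$, then $E(hg)=0$ by (8). Thus, under $P_t$,

$$E(hx)=E[h(f_t+g)]=E[h\{(1+t\rho)f_{\mathcal S}+\Delta\}].$$

The Cauchy–Schwarz inequality and (11) give $I_{\mathcal V_0}(P_t)\le J_{\mathcal S}+\varepsilon$ for every $t$.

The sets

$$\{t:P_t(\hat A_n\subset\mathcal V_0)\ge1-\varepsilon\text{ for all }n\ge N\},\qquad N\ge1,$$

are closed. Together with the singletons of $Z$, they cover $[-t_0,t_0]$. By Baire's theorem one of them contains an interval, and hence a point of $\mathcal T$. This proves (a).

*Step 4. Part (b).* Let $L_n(t)$ be the law of $\sqrt n(\hat\beta_n-t)$ under $P_t$. It is weakly continuous in $t$, so Lemma 2 applies on $(-t_0,t_0)$. At the resulting point $t^\circ$, the hypothesis of the convolution theorem holds. By (11), the second moment of $L_\infty(t^\circ)$ is at least $1/(J_{\mathcal S}+\varepsilon/2)$.

The second moment is lower semicontinuous under weak convergence, and $L_\infty$ is continuous at $t^\circ$. Hence the second moment of $L_\infty(t)$ exceeds $1/(J_{\mathcal S}+\varepsilon)$ on a neighborhood of $t^\circ$. This neighborhood meets $\mathcal T$.

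*Step 5. Part (c).* Choose $\alpha'\in(\alpha,1/2)$ so that

$$k_{\alpha'}/\sqrt{J_{\mathcal S}+\varepsilon/2}\ge k_\alpha/\sqrt{J_{\mathcal S}+\varepsilon}.$$

Since $C_n$ is closed, continuity in total variation and Fatou's lemma show that $t\mapsto P_t(t\in C_n)$ is upper semicontinuous. The sets

$$\{t:P_t(t\in C_n)\ge1-\alpha'\text{ for all }n\ge N\},\qquad N\ge1,$$

are therefore closed, and they cover $[-t_0,t_0]$. One of them contains an open interval. Take $t\in\mathcal T$ in that interval.

Fix a real $h\neq0$ and put $t_n=t+h/\sqrt n$. For large $n$, the event $\{t_n\notin C_n\}$ is a level $\alpha'$ test of $P_{t_n}$ against $P_t$. The log likelihood ratio is asymptotically normal with variance $h^2\mathcal I(t)$, and with means $\mp h^2\mathcal I(t)/2$ under the two hypotheses. The Neyman–Pearson lemma gives

$$\liminf_nP_t(t+h/\sqrt n\in C_n)\ge\Phi\big(q_{\alpha'}-|h|\sqrt{\mathcal I(t)}\big).$$

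Now $\min(\sqrt n|C_n|,H)\ge\int_{-H/2}^{H/2}1\{t+h/\sqrt n\in C_n\}\,dh$. By Fubini's theorem and Fatou's lemma, the asymptotic length is at least

$$\int_{\mathbb R}\Phi\big(q_{\alpha'}-|h|\sqrt{\mathcal I(t)}\big)\,dh=k_{\alpha'}/\sqrt{\mathcal I(t)}.$$

With (11), this proves (c).

*Step 6. The ratio $J^*/J_{\mathcal S}$.* Let $\mathcal H$ be the closed space that defines $J^*$. It is infinite dimensional, so it contains a nonzero function orthogonal to $\operatorname{span}\mathcal S$. Approximate that function closely by a polynomial, and subtract the polynomial's projection on $\operatorname{span}\mathcal S$. This gives a polynomial $f^\circ$ that is orthogonal to $\operatorname{span}\mathcal S$ and has a nonzero projection on $\mathcal H$.

Take $f=f^\circ+\kappa\exp(w_1+\dots+w_p)$ with $\kappa>0$. Then $J_{\mathcal S}$ is a positive multiple of $\kappa^2$, while $J^*$ has a positive limit as $\kappa\to0$. Given $c$, choose $\kappa$ and then $\varepsilon$ so that $J^*-\varepsilon>c(J_{\mathcal S}+\varepsilon)$. By (4) and part (b), no estimator is $c$-oracle. □

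### B. Proof of Theorem 2

In this part, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2=L^2([0,1]^p)$ with Lebesgue measure. Let $\Pi_V$ be the projection on the closed span of $\{w^a:a\in V\}$, and write $\Pi_P=\Pi_{\mathcal V(P)}$. A set is $F_\sigma$ if it is a countable union of closed sets. Open subsets of $\mathcal P$ are $F_\sigma$. So are finite intersections and countable unions of $F_\sigma$ sets.

The coefficient

$$\beta=\frac{\sum_{a\in\mathcal S}E(w^ax)E(w^ay)}{\sum_{a\in\mathcal S}[E(w^ax)]^2}$$

is continuous on $\mathcal P$. Hence so are $E(hx)$, $E(hu)$ and $E(h^2u^2)$ for each polynomial $h$, and $I_A$ for each finite $A$. For $C\in\mathbb N$, let

$$\mathcal P_C=\{P\in\mathcal P: Eu^2\le C^2,\ \ \|h\|^2\le C^2E(h^2u^2)\text{ for all polynomials }h\}.$$

These sets are closed, and by Assumption 1 they cover $\mathcal P$.

For a progression $R=\{b+ja:j\ge0\}$, define a signed measure on $[0,1]$ by

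$$\nu_P(B)=E[u\,w^b1\{w^a\in B\}].$$

It has no atoms, and on $\mathcal P_C$ its total variation is at most $C$. Its moments are

$$M_j(P)=\int\tau^j\,d\nu_P(\tau)=E(w^{b+ja}u).$$

Let $r_R(P)$ be the largest point of its support, with $r_R(P)=0$ if $\nu_P=0$. For $P\in\mathcal P_C$ and $r\ge0$,

$$r_R(P)\le r\iff|M_j(P)|\le Cr^j\text{ for all }j\ge1. \tag{12}$$

The forward implication is immediate. For the converse, the series $\sum_{j\ge0}M_j\zeta^{-j-1}$ continues the Cauchy transform $\int(\zeta-\tau)^{-1}d\nu_P(\tau)$ analytically to $|\zeta|>r$. By Stieltjes inversion, $\nu_P$ vanishes on $(r,1]$.

By (12), the sets $\{P\in\mathcal P_C:r_R(P)\le r\}$ are closed. Hence the sets $\{P\in\mathcal P_C:r<r_R(P)<r'\}$ are $F_\sigma$.

**Lemma 3:** *Let $P_k\to P$ in $\mathcal P_C$, with $r_R(P_k)\to r_R(P)$. Let $Z_k=\{l:M_l(P_k)=0,\ M_l(P)\ne0\}$. Then $\inf Z_k\to\infty$ and $\sum_{l\in Z_k}1/l\to0$.*

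**Proof:** The first claim follows from the continuity of each $M_l$. If $\nu_P=0$, then $Z_k$ is empty. So assume that $\nu_P\ne0$. Since there are no atoms, $r_R(P)>0$.

We use a bound of von Golitschek (1983). If $j\ge1$ and $Z$ is a finite set of integers larger than $j$, there are coefficients $c_l$ such that

$$\sup_{0\le\tau\le1}\Big|\tau^j-\sum_{l\in Z}c_l\tau^l\Big|\le\prod_{l\in Z}\Big(1-\frac jl\Big)\le\exp\Big(-j\sum_{l\in Z}\frac1l\Big). \tag{13}$$

To see this, start from $\xi(\tau)=\tau^j$. For each $l\in Z$ in turn, replace $\xi$ by $(l-j)\tau^l\int_\tau^1\xi(s)s^{-l-1}ds$. This keeps the coefficient of $\tau^j$ equal to one and introduces only the power $\tau^l$. It multiplies the sup norm by at most $1-j/l$.

Suppose that $\sum_{l\in Z_k}1/l>\kappa>0$ along a subsequence. Choose finite subsets of $Z_k$ whose reciprocal sums still exceed $\kappa$. Fix $j\ge1$. For large $k$ in the subsequence, rescale (13) to $[0,r_R(P_k)]$ and integrate against $\nu_{P_k}$. The powers in $Z_k$ integrate to zero, so

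$$|M_j(P_k)|\le C\,r_R(P_k)^je^{-j\kappa}.$$

Letting $k\to\infty$ gives $|M_j(P)|\le C(r_R(P)e^{-\kappa})^j$ for every $j\ge1$. By (12), $r_R(P)\le r_R(P)e^{-\kappa}$, a contradiction. □

**Lemma 4:** *Let $V\subset\mathbb N_0^p$, $\psi\in L^2$ and $\eta>0$. There is $\kappa>0$ with the following property. If $\mathcal N$ is a set of positive integers with $\sum_{d\in\mathcal N}1/d\le\kappa$, and $V'=V\cup\{a:|a|\in\mathcal N\}$, then $\|\Pi_{V'}\psi\|\le\|\Pi_V\psi\|+\eta$.*

**Proof:** We adapt the Blaschke product used in the classical proof of Müntz's theorem. The map

$$g\mapsto F(\tau)=e^{-(\tau_1+\dots+\tau_p)/2}g(e^{-\tau_1},\dots,e^{-\tau_p})$$

identifies $L^2$ isometrically with the functions in $L^2(\mathbb R^p)$ supported on $[0,\infty)^p$. It sends $w^a$ to $e_a(\tau)=\exp\{-\sum_i(a_i+\tfrac12)\tau_i\}$ on that orthant. For $\lambda>0$, define

$$(U_\lambda F)(\tau)=2\lambda\int_0^\infty e^{-\lambda s}F(\tau_1-s,\dots,\tau_p-s)\,ds-F(\tau).$$

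This operator preserves support in the orthant. With $\lambda_a=|a|+p/2$,

$$\langle e_a,U_\lambda F\rangle=\frac{\lambda-\lambda_a}{\lambda+\lambda_a}\langle e_a,F\rangle. \tag{14}$$

Its Fourier multiplier is $(\lambda-\mathrm i\sigma)/(\lambda+\mathrm i\sigma)$, where $\sigma$ is the sum of the $p$ frequencies. The multiplier has modulus one and differs from one by at most $2|\sigma|/\lambda$.

First let $\mathcal N$ be finite, and put $U=\prod_{d\in\mathcal N}U_{d+p/2}$. The multiplier of $U$ differs from one by at most $\min(2,2\kappa|\sigma|)$. Let $F$ correspond to $g=\psi-\Pi_V\psi$. By Plancherel's theorem and dominated convergence, there is $\kappa>0$, not depending on $\mathcal N$, such that $\|UF-F\|\le\eta$.

By (14), the function $g'$ corresponding to $UF$ is orthogonal to $w^a$ for all $a\in V'$. Hence

$$\|\Pi_{V'}\psi\|\le\|\psi-g'\|\le\|\psi-g\|+\eta=\|\Pi_V\psi\|+\eta.$$

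For infinite $\mathcal N$, pass to the limit along increasing finite subsets. □

**Lemma 5:** *Let $\Lambda$ be thin. For all $C$, $\psi\in L^2$ and $\delta>0$, the set $O=\{P\in\mathcal P_C:\|\Pi_P\psi\|<\delta\}$ is $F_\sigma$.*

**Proof:** Let $R_1,\dots,R_q$ be the progressions in Definition 3. Suppose that $P_k\to P$ in $\mathcal P_C$ and that $r_{R_i}(P_k)\to r_{R_i}(P)$ for every $i$. Let $\mathcal N_k$ be the set of degrees of the terms in $\mathcal V(P_k)\setminus\mathcal V(P)$. There are finitely many monomials of each degree, so $\inf\mathcal N_k\to\infty$ by continuity.

Consider $\sum_{d\in\mathcal N_k}1/d$. The contribution of each progression tends to zero by Lemma 3, because $|b+la|\ge l$. The contribution of the other terms is bounded by a tail of a fixed convergent series. Thus the sum tends to zero, and Lemma 4 gives

$$\limsup_k\|\Pi_{P_k}\psi\|\le\|\Pi_P\psi\|. \tag{15}$$

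Now consider the sets

$$\{P\in\mathcal P_C:\mu(P)\in B,\ \ r_i<r_{R_i}(P)<r_i'\text{ for }i=1,\dots,q\},$$

where $B$ ranges over a countable base for the metric (5), and the $r_i$ and $r_i'$ are rational. There are countably many such sets, and each is $F_\sigma$.

Every $P\in O$ belongs to one of these sets that is contained in $O$. Otherwise we could shrink the sets around $P$ and choose a point $P_k\notin O$ from each, contradicting (15). Hence $O$ is a countable union of $F_\sigma$ sets. □

**Proof of Theorem 2:**

*Step 1. A dual formula for the oracle information.* For $\psi\in L^2$, let

$$N(P,\psi)=\sup_h\frac{|E(hx)-\langle h,\psi\rangle|}{\sqrt{E(h^2u^2)}},$$

where $h$ ranges over all nonzero polynomials. As a supremum of continuous functions, $N(\cdot,\psi)$ is lower semicontinuous. We claim that, for $P\in\mathcal P_C$,

$$\sqrt{I^*(P)}=\min_{\psi\in L^2}\{N(P,\psi)+C\|\Pi_P\psi\|\}. \tag{16}$$

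If $h\in\operatorname{span}\mathcal V(P)$, then

$$|\langle h,\psi\rangle|\le\|h\|\,\|\Pi_P\psi\|\le C\sqrt{E(h^2u^2)}\,\|\Pi_P\psi\|.$$

So the left side of (16) is at most the expression in braces, for every $\psi$.

For equality, put $\gamma=\pi E(x\mid w)$ and $\omega=\pi E(u^2\mid w)$. Both are bounded, and $\omega$ is bounded away from zero. By the Riesz representation theorem, the closed span of $\mathcal V(P)$ contains a function $h^*$ such that $\langle h,\gamma\rangle=\langle h,\omega h^*\rangle$ for all $h$ in that space. It satisfies $I^*(P)=\langle h^*,\omega h^*\rangle$. The function $\psi^*=\gamma-\omega h^*$ then has $\Pi_P\psi^*=0$ and $N(P,\psi^*)=\sqrt{I^*(P)}$. This proves (16).

The expression in braces is Lipschitz in $\psi$. Its infimum over a fixed countable dense set $\Psi\subset L^2$ is therefore also $\sqrt{I^*(P)}$.

*Step 2. The cover.* Take $C\in\mathbb N$, $\psi\in\Psi$, positive rationals $s$ and $\delta$, and a finite set $A$ with $\mathcal S\subset A\subset\Lambda$. Consider the set of $P\in\mathcal P_C$ such that

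$$A\subset\mathcal V(P),\qquad N(P,\psi)\le s,\qquad(s+C\delta)^2\le cI_A(P),\qquad\|\Pi_P\psi\|<\delta. \tag{17}$$

The first three conditions define closed sets, and by Lemma 5 the last defines an $F_\sigma$ set. On the set (17), $A$ is valid, and $I^*\le cI_A$ by (16).

These countably many sets cover $\mathcal P$. Indeed, $0<I^*(P)<\infty$ and $c>1$, so some finite valid $A\supset\mathcal S$ has $cI_A(P)>I^*(P)$. Step 1 then supplies $\psi$, $s$ and $\delta$.

Write each set (17) as a countable union of closed sets. Enumerate all these closed sets as $F_1,F_2,\dots$, and let $A_k$ be the instrument set attached to $F_k$.

*Step 3. Selection.* Fix $P$, and let $k^*$ be the first index with $P\in F_{k^*}$. By Assumption 1, the variables whose means form $\mu(P)$ have uniformly bounded variances. Hence $E\,d(\hat\mu_n,\mu(P))=O(n^{-1/2})$, and $k^*$ passes the test in Algorithm 1 w.p.a.1.

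Each of the finitely many earlier sets is closed and does not contain $P$. It is therefore at a positive distance from $P$, and it fails the test w.p.a.1. Thus $\hat A_n=A_{k^*}=:A(P)$ w.p.a.1.

On this event, $\hat\beta_n$ is two-step GMM with a fixed finite set of valid, bounded instruments. Their moment covariance matrix is positive definite and their Jacobian is nonzero. The standard GMM limit theorem (Hansen 1982) gives the normal limit with variance $1/I_{A(P)}(P)\le c/I^*(P)$. □

### C. Proof of Theorem 3

(a) Suppose that, for some pair $i\ne k$, $\Lambda$ contains $(w_iw_k)^D$ for every $D$. By hierarchy it contains all monomials in $w_i$ and $w_k$. It is then thick, and $\ell(d)\ge(d+1)(d+2)/2$.

Otherwise there is $D\ge1$ such that $\Lambda$ contains $(w_iw_k)^D$ for no pair. By hierarchy, each term has at most one exponent that is $D$ or larger. So $\Lambda$ is covered by $pD^{p-1}$ progressions parallel to the coordinate axes. It is then thin, and $\ell(d)\le pD^{p-1}(d+1)$. Theorems 1 and 2 give the result.

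(b) If $\sum1/d_k<\infty$, every sieve in the class is thin, and Theorem 2 applies.

Suppose that $\sum1/d_k=\infty$, and put $s_k=d_k+k$. This sequence is strictly increasing. By Cauchy's condensation test, $\sum1/s_k=\infty$, because

$$\sum_i\frac{2^i}{d_{2^i}+2^i}\ge\frac12\sum_i\min\Big(1,\frac{2^i}{d_{2^i}}\Big)=\infty.$$

Cut the indices into consecutive finite blocks, on each of which $\sum1/s_k\ge1$. Assign infinitely many blocks to each positive rational number. If $k$ lies in a block assigned to $b/b'$, written in lowest terms, let the $k$th term have exponent $s_k(b,b',0,\dots,0)$. These terms are distinct, and the $k$th has degree at least $d_k$. This remains true after deleting those that belong to $\mathcal S$ and renumbering.

Together with $\mathcal S$, the terms form a thick sieve, and Theorem 1 applies. □
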